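\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\tn}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{frontmatter}
\title{Two are enough: Entrywise reconstruction from frame coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that small worst-case and average coherence suffice to estimate every entry of a randomly permuted vector $x\in\mathbb{C}^N$, sparse or not.
Bajwa, Calderbank and Mixon proved that thresholding finds the entries of a sparse signal that exceed both the noise floor and a self-interference floor of order $\mu\|x\|\sqrt{\log N}$, where $\mu$ is the worst-case coherence.
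We first give an iterative algorithm for which the $k$ largest entries of $x$ no longer contribute to this floor, with $k$ of order $\mu^{-2}/\log^3N$.
The guarantee needs no random signs, no minimum amplitude and no bound on the spectral norm.
Next, we deduce a near-optimal error for $k$-sparse signals with arbitrary values, and an $\ell^2/\ell^2$ guarantee with leading constant $1+o(1)$ for approximately sparse signals.
Finally, we show that no estimator has such an entrywise guarantee if the assumption on average coherence is dropped.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In radar and multiuser detection, weak components of a signal must be found in the presence of much stronger ones.
The data take the form
\begin{equation*}
y=Fx+e,
\end{equation*}
where $e$ is noise and $F$ is an $M\times N$ \emph{unit norm frame}, that is, a matrix of rank $M$ whose columns $f_1,\ldots,f_N$ have unit length.
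The interference between components is commonly described by the \emph{worst-case coherence} and the \emph{average coherence},
\begin{equation*}
\mu_F:=\max_{i\neq j}|\langle f_i,f_j\rangle|,
\qquad
\nu_F:=\tfrac{1}{N-1}\max_{i}\bigg|\sum_{j\neq i}\langle f_i,f_j\rangle\bigg|.
\end{equation*}
Both are easy to compute. The second was introduced in \cite{BCJ10}, along with the following condition.

\begin{definition}
An $M\times N$ unit norm frame $F$ has the \emph{Strong Coherence Property} when
\begin{equation*}
\mbox{(SCP-1)}~~~\mu_F\leq\tfrac{1}{164\log N}\qquad\mbox{and}\qquad\mbox{(SCP-2)}~~~\nu_F\leq\tfrac{\mu_F}{\sqrt{M}}.
\end{equation*}
\end{definition}

Bajwa, Calderbank and Mixon \cite[Theorem~4]{BCM12} analyzed \emph{one-step thresholding (OST)} for such frames.
In their model, $K$ arbitrary nonzero values are placed in uniformly random positions, and the noise is white complex Gaussian with variance $\sigma^2$.
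Provided $K\leq N/((37\ee)^2\|F\|_2^2\log N)$, with high probability OST selects no index outside the support, and it selects every entry that exceeds a constant multiple of
\begin{equation}
\label{eq.old floor}
\sqrt{\log N}\,\max\big\{\sigma,\ \mu_F\|x\|\big\}.
\end{equation}
Its reconstruction error is of order $\sigma\sqrt{K\log N}$ plus the norm of the entries it misses.
The term $\mu_F\|x\|$ is called the \emph{self-interference floor}.
It persists as $\sigma\to0$, and so the error is shown to be near-optimal only when the significant entries have comparable size.
The authors also report that their attempt to treat approximately sparse signals gave a useful result only for very nearly sparse ones.

The present paper addresses both issues.
In the same random model, we lower \eqref{eq.old floor} to
\begin{equation}
\label{eq.new floor}
\sqrt{\log N}\,\max\big\{\sigma,\ \mu_F\|x-x_{[k]}\|\big\},
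\qquad
k=\Big\lfloor\tfrac{c}{\mu_F^2\log^3N}\Big\rfloor,
\end{equation}
up to a precision term $2^{-N}\|x\|_\infty$. Here $x_{[k]}$ keeps the $k$ largest entries of $x$ and $c>0$ is a constant.
Thus $k$-sparse signals have no self-interference floor.
Our main theorem applies to every vector, whether sparse or not, and it involves the frame only through $\mu_F$ and $\nu_F$.
When $\mu_F=O(1/\!\sqrt{M})$, it allows $k$ of order $M/\log^3N$, whereas worst-case arguments based on coherence stop at order $\sqrt{M}$.

Section~2 describes the algorithm, states the main theorem and compares it with earlier guarantees.
Section~3 bounds polynomials in the entries of a random permutation matrix, and Section~4 uses these bounds to prove the main theorem.
Section~5 shows that the theorem fails, for every estimator, without an assumption on average coherence.

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell^2$, $\ell^1$ and $\ell^\infty$ norms, and $\|F\|_2$, $F^*$ and $F^\dagger$ for the spectral norm, adjoint and pseudoinverse.
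A subscript $\mathcal{K}$ restricts entries or columns to the set $\mathcal{K}$, whose indicator vector is $\mathbf{1}_\mathcal{K}$, and $\mathbf{1}$ is the all-ones vector.
Logarithms are natural, and $C$ is a numerical constant that may change from line to line.
We always assume $N\geq2M$, so that the Welch bound \cite{Welch74} gives
\begin{equation}
\label{eq.welch}
\mu_F^2\geq\tfrac{N-M}{M(N-1)}\geq\tfrac{1}{2M}\geq\tfrac{1}{N}.
\end{equation}

\section{Worst-case and average coherence: Reconstruction below the self-interference floor}

Several guarantees for deterministic frames go beyond sparsity $\sqrt{M}$ by taking the support at random.
Tropp \cite{Tropp08a}, Cand\`{e}s and Plan \cite{CP09}, and Barg et al.~\cite{BMW13} analyzed convex programs under the further assumption of random signs.
Calderbank et al.~\cite{CHJ10} and Chi and Calderbank \cite{CC12} allowed arbitrary signs, with lower bounds on the amplitudes to be recovered.
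For noiseless basis pursuit, Chen et al.~recently reached linear sparsity, both for randomly subsampled unitary matrices \cite{Chen26a} and for deterministic matrices with random signs \cite{Chen26b}.
Entrywise error bounds are known for sparsity $O(1/\mu_F)$ \cite{Lounici08}, for Gaussian matrices \cite{BZ19,JM15}, and for purpose-built random sketches \cite{CCF04}.
We are not aware of an earlier entrywise guarantee at the level \eqref{eq.new floor} for a fixed incoherent frame and arbitrary values.

\subsection{Calibrated interference cancellation}

OST thresholds the proxy $F^*y$.
Given an estimate $v$ of $x$, one can form the refined proxy
\begin{equation}
\label{eq.proxy}
v+F^*(y-Fv)=x+F^*e+H(x-v),\qquad H:=F^*F-\mathrm{I}_N.
\end{equation}
The difficulty is that $x-v$ is not a randomly permuted vector.
If $v$ comes from thresholding, then the mean of $x_n-v_n$ depends on the interference at position $n$.
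Average coherence controls $H$ only on constant vectors, so it says nothing about the effect of this mean.
Random signs would make the mean vanish, but we do not have them.
We therefore use a nonlinearity that is calibrated from the data to make the mean the same at all positions.

Put $d:=\lceil2\log N\rceil$ and $\mathcal{M}:=\{\pm1,\pm3,\ldots,\pm(2d-1)\}$, and define
\begin{equation*}
W(\omega):=\prod_{m\in\mathcal{M}}\Big(1-\frac{\omega}{m}\Big),
\qquad
\gamma_m:=\frac{\ii}{m^2W'(m)},
\qquad
\psi(u):=\sum_{m\in\mathcal{M}}\gamma_m\ee^{\ii mu}.
\end{equation*}
Since $\gamma_{-m}=-\gamma_m=\overline{\gamma_m}$, the function $\psi$ is real and odd. It is a smoothed triangle wave.
For $u\in\mathbb{R}^N$, define $\Psi(u)\in\mathbb{R}^N$ by
\begin{equation}
\label{eq.Psi}
\Psi(u)_n:=\sum_{m\in\mathcal{M}}\gamma_m\bigg(\frac{\ee^{\ii mu_n}}{\varphi_m}+\varphi_m\bigg),
\qquad
\varphi_m:=\frac{1}{N}\sum_{j=1}^N\ee^{\ii mu_j}.
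\end{equation}
The motivation is as follows.
If $u$ is a randomly permuted signal plus a small perturbation, then $\varphi_m$ nearly factors into the characteristic functions of the two.
Dividing by $\varphi_m$ cancels the unknown distribution of the signal from the mean of the first term, and the second term corrects a common offset.

Algorithm~\ref{alg} applies $\Psi$ at geometrically decreasing scales. Its constants $c_2$ and $c_3$ come from Theorem~\ref{thm.main}, and a division by zero counts as a failure.
The update \eqref{eq.proxy} is the usual debiasing step \cite{JM15}, and division by an empirical characteristic function is borrowed from deconvolution \cite{DH93}.
The calibration can be viewed as a strong form of the divergence-free condition of Ma and Ping \cite{MP17}.

\begin{algorithm}[t]
\caption{Calibrated interference cancellation}
\label{alg}
\textbf{Input:} A unit norm frame $F$, measurements $y$, a level $\lambda>0$, and a number of rounds $T$\\
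\textbf{Output:} A proxy $z$, an index set $\hat{\mathcal{K}}$, and an estimate $\hat{x}$
\begin{algorithmic}
\STATE $z^{(0)}\leftarrow F^*y$, and $R_t\leftarrow c_2d\,2^{T-t}\lambda$ for $t=0,\ldots,T$ \hfill\COMMENT{First proxy and scales}
\FOR{$t=0$ to $T-1$}
\STATE $v\leftarrow z^{(t)}-R_t\big[\Psi(\mathrm{Re}\,z^{(t)}/R_t)+\ii\,\Psi(\mathrm{Im}\,z^{(t)}/R_t)\big]$ \hfill\COMMENT{Estimate the strong part}
\STATE $z^{(t+1)}\leftarrow v+F^*(y-Fv)$ \hfill\COMMENT{Cancel its interference}
\ENDFOR
\STATE $z\leftarrow z^{(T)}$ and $\hat{\mathcal{K}}\leftarrow\{n:|z_n|>6c_3\lambda\}$ \hfill\COMMENT{Threshold}
\STATE $\hat{x}_n\leftarrow z_n$ for $n\in\hat{\mathcal{K}}$, and $\hat{x}_n\leftarrow0$ otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Reconstruction of arbitrary signals from noisy measurements}

For an integer $k\geq0$ and a vector $a\in\mathbb{C}^N$, define
\begin{equation*}
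\delta_k:=\mu_F\sqrt{k\log^3N}+\nu_Fk\log N+\tfrac{1}{N},
\qquad
\Delta_k(a):=\mu_F\|a-a_{[k]}\|\sqrt{\log N}+\nu_F\|a-a_{[k]}\|_1.
\end{equation*}
The first quantity determines how many entries can be cancelled. The second measures the interference of the remaining entries.

\begin{theorem}[Entrywise reconstruction]
\label{thm.main}
There are numerical constants $c_1\in(0,1)$ and $c_2,c_3\geq1$ with the following property.
Take an $M\times N$ unit norm frame $F$ with $N\geq2M$, and an integer $k\geq0$ with $\delta_k\leq c_1$.
Fix any $a\in\mathbb{C}^N$ and $e\in\mathbb{C}^M$, let $x$ be a uniformly random permutation of the entries of $a$, and put $y=Fx+e$.
Choose $\lambda>0$ and an integer $0\leq T\leq N$ such that
\begin{equation*}
\lambda\geq\max\big\{\|F^*e\|_\infty,\ \Delta_k(a),\ 2^{-T}\|a\|_\infty\big\}.
\end{equation*}
Then with probability at least $1-N^{-10}$, the output of Algorithm~\ref{alg} satisfies
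\begin{equation}
\label{eq.main 1}
\|z-x-F^*e\|_\infty\leq c_3\big(\Delta_k(a)+\delta_k\lambda\big).
\end{equation}
In the same event, with $\mathcal{K}$ denoting the support of $x$,
\begin{equation}
\label{eq.main 2}
\{n:|x_n|>9c_3\lambda\}\subseteq\hat{\mathcal{K}}\subseteq\mathcal{K}
\qquad\mbox{and}\qquad
|\hat{x}_n-x_n|\leq\min\{|x_n|,\,9c_3\lambda\}\quad\mbox{for every }n.
\end{equation}
\end{theorem}

The proof is given in Section~4.
We first specialize to Gaussian noise, which permits a direct comparison with \cite[Theorem~4]{BCM12}.

\begin{corollary}[Sparse and approximately sparse signals]
\label{cor.gaussian}
Take an $M\times N$ unit norm frame $F$ with $N\geq\max\{2M,2/c_1\}$, and let $x$ be a uniformly random permutation of a fixed vector with $K$ nonzero entries.
Suppose that either
\begin{enumerate}
\item[(i)] $F$ satisfies (SCP-2) and $K\leq M$, or
\item[(ii)] $\nu_F\leq\mu_F\sqrt{(\log N)/N}$ and $K$ is arbitrary.
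\end{enumerate}
Let $e$ be white complex Gaussian noise of variance $\sigma^2$, independent of $x$.
Pick an integer $0\leq k\leq c_1^2/(36\mu_F^2\log^3N)$, and run Algorithm~\ref{alg} with $T=N$ and
\begin{equation*}
\lambda=\max\Big\{2\sigma\sqrt{\log N},\ 2\mu_F\|x-x_{[k]}\|\sqrt{\log N},\ 2^{-N}\|x\|_\infty\Big\}.
\end{equation*}
Then with probability at least $1-2N^{-1}$, we have \eqref{eq.main 2} and
\begin{equation}
\label{eq.l2}
\|x-\hat{x}\|^2\leq\Big(1+\tfrac{C}{\log^2N}\Big)\|x-x_{[k]}\|^2+Ck\big(\sigma^2\log N+4^{-N}\|x\|_\infty^2\big).
\end{equation}
If, moreover, $F$ has the Strong Coherence Property and $K\leq N/((37\ee)^2\|F\|_2^2\log N)$, then with probability at least $1-4N^{-1}$, the least-squares estimate $\tilde{x}$ supported on $\hat{\mathcal{K}}$ also satisfies
\begin{equation}
\label{eq.ls}
\|x-\tilde{x}\|\leq C\sqrt{\sigma^2|\hat{\mathcal{K}}|\log N}+C\|x_{\mathcal{K}\setminus\hat{\mathcal{K}}}\|.
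\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq.welch}, we have $k\leq2M\leq N$.
In both cases this gives $\delta_k\leq3\mu_F\sqrt{k\log^3N}+N^{-1}\leq c_1$, and the Cauchy--Schwarz inequality gives $\Delta_k(x)\leq2\mu_F\|x-x_{[k]}\|\sqrt{\log N}$.
Each entry of $F^*e$ is complex Gaussian with variance $\sigma^2$, so $\|F^*e\|_\infty\leq2\sigma\sqrt{\log N}$ with probability at least $1-N^{-3}$.
Note that $\lambda$ does not depend on the permutation.
We may therefore condition on $e$ and apply Theorem~\ref{thm.main} to get \eqref{eq.main 2}.
Bounding the error by $9c_3\lambda$ on the $k$ largest entries and by $|x_n|$ elsewhere gives \eqref{eq.l2}, because $k\mu_F^2\log N\leq1/\log^2N$.

Under the additional hypotheses, $\|F_\mathcal{K}^*F_\mathcal{K}^{}-\mathrm{I}_K\|_2<\ee^{-1/2}$ with probability at least $1-2N^{-1}$.
This is Tropp's bound \cite{Tropp08b}, in the form used in the proof of \cite[Theorem~4]{BCM12}.
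As in that proof, \eqref{eq.ls} then follows from $\hat{\mathcal{K}}\subseteq\mathcal{K}$ and the identity
\begin{equation*}
(F_{\hat{\mathcal{K}}})^\dagger y-x_{\hat{\mathcal{K}}}
=(F_{\hat{\mathcal{K}}}^*F_{\hat{\mathcal{K}}}^{})^{-1}\big(F_{\hat{\mathcal{K}}}^*F_{\mathcal{K}\setminus\hat{\mathcal{K}}}^{}x_{\mathcal{K}\setminus\hat{\mathcal{K}}}^{}+F_{\hat{\mathcal{K}}}^*e\big).\qedhere
\end{equation*}
\end{proof}

We make four comments on these results.
First, the case $k=0$ of Corollary~\ref{cor.gaussian} has the conclusions of \cite[Theorem~4]{BCM12}, up to constants, and each increase in $k$ removes one more entry from the self-interference floor.
For $K\leq k$ and $\|x\|_\infty\leq2^N\sigma$, every entry is estimated to within $O(\sigma\sqrt{\log N})$.
The total error is then $O(\sigma\sqrt{K\log N})$, however many entries lie near or below the noise floor.

Second, condition (ii) holds whenever the frame elements sum to zero, since then $\nu_F=1/(N-1)$.
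Hence \eqref{eq.l2} applies to completely arbitrary vectors for the Steiner equiangular tight frames and spherical 2-designs of \cite[Section~3]{BCM12}.

Third, each round costs one multiplication by $F$, one by $F^*$, and $O(N\log N)$ further operations.
Theorem~\ref{thm.main} requires only about $\log_2(\|x\|_\infty/\lambda)$ rounds, and only upper bounds on the quantities that determine $\lambda$.

Fourth, the results have two limitations.
The constants are not made explicit.
Also, even for $\mu_F=O(1/\!\sqrt{M})$, the floor disappears entirely only for $K=O(M/\log^3N)$.
Between this and the sparsity $M/\log N$ that \cite{BCM12} allows for tight frames, the floor is lowered but not removed.

\begin{example}
For a prime $M\geq5$, the $M\times M^2$ Alltop Gabor frame has $\mu_F=M^{-1/2}$ and $\nu_F\leq1/(M+1)$; see \cite[Section~3.3]{BCM12}.
Let $K$ be the largest $k$ allowed in Corollary~\ref{cor.gaussian}, and let the nonzero magnitudes be $\sigma M^2/j^2$ for $j=1,\ldots,K$.
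The floor \eqref{eq.old floor} exceeds $\sigma M^{3/2}$, so the guarantee for OST covers fewer than $M^{1/4}$ entries.
For large $M$, Algorithm~\ref{alg} finds all $K=\Theta(M/\log^3M)$ of them with high probability.
\end{example}

\section{Polynomials in a random permutation}

Let $\pi$ be a uniformly random permutation of $\{1,\ldots,N\}$, so that $x_{\pi(l)}=a_l$, and define the centered permutation matrix
\begin{equation*}
X^\pi_{nl}:=1_{\{\pi(l)=n\}}-\tfrac{1}{N}.
\end{equation*}
Every function $g$ then satisfies
\begin{equation}
\label{eq.expand}
g(x_n)=\tfrac{1}{N}\sum_lg(a_l)+\sum_lg(a_l)X^\pi_{nl}.
\end{equation}
We will expand the errors of Algorithm~\ref{alg} as power series in $X^\pi$.
Polynomial expansions are a standard tool for message passing algorithms \cite{BLM15,DLS22}.
Here we need only the sizes of the coefficients, which we track by Cauchy's method of majorants.

Let $X=(X_{nl})$ be commuting indeterminates.
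For a formal power series $f$ in $X$, let $f^{[q]}$ be its homogeneous part of degree $q$.
We write $f\ll g$ if the modulus of each coefficient of $f$ is at most the corresponding coefficient of $g$.

\begin{definition}[Majorant norm]
Fix $w\in[0,1]^N$ and $\Lambda>0$, and put $\Xi:=\sum_{n,l}w_lX_{nl}$.
For a finite array $V=(V_\iota)$ of formal power series, let $h_q(V)$ be the least $h\geq0$ such that $V_\iota^{[q]}\ll h\,(\Xi/\Lambda)^q$ for all $\iota$, or $\infty$ if there is none.
The \emph{majorant norm} of $V$ is $\tn{V}:=\sum_{q\geq0}h_q(V)$.
\end{definition}

An array of constants has norm equal to its largest modulus.
The following properties are immediate from the definition:
\begin{enumerate}
\item[(N1)] The arrays of finite norm with a given index set form a commutative Banach algebra under entrywise operations.
\item[(N2)] If each entry of $V'$ is a linear combination of entries of $V$ whose coefficients have absolute sum at most $A$, then $\tn{V'}\leq A\tn{V}$.
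\item[(N3)] The array with entries $V'_\iota=\sum_{n,l}w_lX_{nl}V_{\iota nl}$ satisfies $\tn{V'}\leq\Lambda\tn{V}$.
\end{enumerate}
Arrays with different index sets are combined by repeating entries, which does not change their norms.

We call this the \emph{formal setting}.
In the \emph{numerical setting}, the arrays consist of complex numbers, $\tn{\cdot}$ is the largest modulus, and $X=sX^\pi$ for a fixed $\pi$ and a complex $s$ with $|s|\leq2$.
Since $\sum_n|X^\pi_{nl}|\leq2$, properties (N1)--(N3) hold in the numerical setting with $\Lambda=4\|w\|_1$.

The next lemma is the only place in the proof of Theorem~\ref{thm.main} where the distribution of $\pi$ is used.
Related estimates for products of centered entries appear in \cite{Bordenave20}.

\begin{lemma}
\label{lem.moment}
If $P$ is homogeneous of degree $q\geq1$ and $P\ll\Xi^q$, then $|\mathbb{E}P(X^\pi)|\leq(81\sqrt{q}\,\|w\|)^q$.
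\end{lemma}

\begin{proof}
We may assume $w\neq0$.
Dividing each coefficient equally among the orderings of its monomial, write
\begin{equation*}
P=\sum_{l_1,\ldots,l_q}w_{l_1}\cdots w_{l_q}\sum_{n_1,\ldots,n_q}b_{l_1\ldots l_q}(n_1,\ldots,n_q)\,X_{n_1l_1}\cdots X_{n_ql_q},
\qquad|b_{l_1\ldots l_q}|\leq1.
\end{equation*}
Fix the labels $l_1,\ldots,l_q$.
At $X=X^\pi$, the inner sum equals $\tilde{b}(\pi(l_1),\ldots,\pi(l_q))$, where $\tilde{b}$ is obtained from $b_{l_1\ldots l_q}$ by subtracting the average in each argument in turn.
Thus $|\tilde{b}|\leq2^q$, and $\tilde{b}$ sums to zero in each argument.

Suppose there are $v$ distinct labels, of which $u$ occur exactly once.
Their positions are uniform over the $v$-tuples $(p_l)$ with distinct entries, and there are $N!/(N-v)!\geq(N/\ee)^v$ such tuples.
The indicator that the $p_l$ are distinct equals
\begin{equation*}
\det\big(1_{\{p_l=p_{l'}\}}\big)=\sum_\tau\mathrm{sgn}(\tau)\prod_l1_{\{p_l=p_{\tau(l)}\}},
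\end{equation*}
where $\tau$ runs over the permutations of the $v$ labels.
Multiply by $\tilde{b}$ and sum over all $N^v$ tuples.
If $\tau$ fixes a label that occurs once, then its term vanishes upon summing over the position of that label.
Any other $\tau$ moves at least $u$ labels, so that $|\tau|:=v-\#\{\mbox{cycles of }\tau\}$ is at least $u/2$. Its term is at most $2^qN^{v-|\tau|}$ in modulus.
Using the identity $\sum_\tau t^{|\tau|}=\prod_{j<v}(1+jt)$ with $t=1/v$, we get
\begin{equation*}
\big|\mathbb{E}\,\tilde{b}(\pi(l_1),\ldots,\pi(l_q))\big|
\leq2^q\ee^v\sum_{|\tau|\geq u/2}N^{-|\tau|}
\leq2^q\ee^v\big(\tfrac{v}{N}\big)^{u/2}\sum_\tau v^{-|\tau|}
\leq(4\ee)^q\theta^u,
\qquad\theta:=\sqrt{q/N}.
\end{equation*}

It remains to sum over the labels.
The sum of $\theta^uw_{l_1}\cdots w_{l_q}$ is $q!$ times the coefficient of $t^q$ in $\prod_l(\ee^{tw_l}-tw_l+\theta tw_l)$, a series with nonnegative coefficients.
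Since $\ee^r-r\leq\ee^{r^2}$, this sum is at most
$q!\,t^{-q}\exp(t^2\|w\|^2+\theta t\|w\|_1)$ for every $t>0$.
Take $t=\sqrt{q}/\|w\|$ and use $\|w\|_1\leq\sqrt{N}\|w\|$ to bound it by $(\ee^2\sqrt{q}\,\|w\|)^q$.
Finally, $4\ee^3<81$.
\end{proof}

A series of finite norm need not converge at $X^\pi$, but its truncations are small with high probability.

\begin{lemma}
\label{lem.tail}
Let $D\geq1$ be an integer, suppose $\Lambda\geq650\sqrt{D}\,\|w\|$, and let $f$ be a series of finite majorant norm.
Then with probability at least $1-D4^{-D}$,
\begin{equation*}
\bigg|\sum_{q=0}^Ds^qf^{[q]}(X^\pi)\bigg|\leq\tn{f}\qquad\mbox{for all }|s|\leq2.
\end{equation*}
\end{lemma}

\begin{proof}
Fix $1\leq q\leq D$ with $h_q(f)>0$, and put $P:=f^{[q]}/h_q(f)$ and $p:=\lceil D/q\rceil$, so that $2D\leq2pq\leq4D$.
Let $\overline{P}$ have the conjugate coefficients.
Then $P^p\overline{P}^p\ll(\Xi/\Lambda)^{2pq}$, and Lemma~\ref{lem.moment} gives
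\begin{equation*}
\mathbb{E}|P(X^\pi)|^{2p}\leq\big(162\sqrt{D}\,\|w\|/\Lambda\big)^{2pq}\leq4^{-2pq}.
\end{equation*}
By Markov's inequality, $|P(X^\pi)|>2^{-q}$ has probability at most $2^{-2pq}\leq4^{-D}$.
Outside the union of these events, $|s^qf^{[q]}(X^\pi)|\leq h_q(f)$ for every $q\leq D$.
\end{proof}

\section{Analysis of interference cancellation}

We now bound a single round of Algorithm~\ref{alg} in both settings of Section~3, and then pass from formal series to the actual iterates.

\subsection{A single round}

Up to a factor of $\ii$, the $\gamma_m$ are the weights of a classical central difference formula.
We need three facts about them.

\begin{lemma}
\label{lem.filter}
The coefficients $\gamma_m$ have the following properties:
\begin{enumerate}
\item[(i)] $|\gamma_m|\leq2/(\pi m^2)$.
\item[(ii)] $|\psi(u)|\leq2\min\{|u|,1\}$ for real $u$.
\item[(iii)] If $f$ takes values in a Banach space and is analytic near the disk $|\omega|\leq4d$, then
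\begin{equation*}
\bigg\|\sum_{m\in\mathcal{M}}\gamma_mf(m)+\ii f'(0)\bigg\|\leq3^{-d}\max_{|\omega|=4d}\|f(\omega)\|.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\cos(\pi\omega/2)=W(\omega)\prod_j(1-\omega^2/j^2)$, where $j$ runs over the odd integers above $2d$.
At $\omega=m\in\mathcal{M}$ the last product lies in $(0,1)$.
Differentiating there gives $|W'(m)|\geq\pi/2$, which is (i).

For (ii), note that (i) gives $|\psi|\leq\pi/2$.
If $m=2j-2d+1$, then $1/W'(m)$ is proportional to $(-1)^j\binom{2d-1}{j}$.
Hence $\psi''(u)=-\ii\sum_m\ee^{\ii mu}/W'(m)$ is a constant multiple of $\sin^{2d-1}u$, and $\psi'$ is monotone on $[0,\pi]$.
The residues of $1/(\omega W(\omega))$ sum to zero, so $\psi'(0)=-\sum_m1/(mW'(m))=1$.
Since $\psi'(u+\pi)=-\psi'(u)$, it follows that $|\psi'|\leq1$, and so $|\psi(u)|\leq|u|$.

For (iii), we use $W(0)=1$ and $W'(0)=0$ in the residue theorem:
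\begin{equation*}
\frac{1}{2\pi}\oint_{|\omega|=4d}\frac{f(\omega)}{\omega^2W(\omega)}\,\mathrm{d}\omega=\ii f'(0)+\sum_{m\in\mathcal{M}}\gamma_mf(m).
\end{equation*}
On the contour, each of the $d$ factors $1-\omega^2/m^2$ of $W$ has modulus at least $3$.
\end{proof}

Take $\alpha\in\mathbb{R}^N$ with $\min\{|\alpha_l|,1\}\leq w_l$ for all $l$, and an array $U=(U_n)_{n=1}^N$.
For $m\in\mathcal{M}$, define
\begin{gather*}
g_{ml}:=\ee^{\ii m\alpha_l}-1,\qquad
\rho_m:=1+\tfrac{1}{N}\sum_lg_{ml},\qquad
Y_{mn}:=\sum_lg_{ml}X_{nl},\\
E_{mn}:=\ee^{\ii mU_n/d},\qquad
\zeta_m:=\tfrac{1}{N}\sum_nE_{mn},\qquad
\eta_m:=\tfrac{1}{N}\sum_nY_{mn}E_{mn},\qquad
\varphi_m:=\rho_m\zeta_m+\eta_m,
\end{gather*}
and set
\begin{equation*}
r^\alpha_n(X,U):=\sum_{m\in\mathcal{M}}\gamma_m\bigg(\frac{(\rho_m+Y_{mn})E_{mn}}{\varphi_m}+\varphi_m\bigg)-\frac{U_n}{d}.
\end{equation*}
Suppose $X=X^\pi$, $U$ is real and $u_n=\alpha_{\pi^{-1}(n)}+U_n/d$.
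Then \eqref{eq.expand} gives $\ee^{\ii mu_n}=(\rho_m+Y_{mn})E_{mn}$.
Therefore $\varphi_m$ agrees with \eqref{eq.Psi}, and
\begin{equation}
\label{eq.residual}
r^\alpha(X^\pi,U)=\Psi(u)-U/d.
\end{equation}

\begin{lemma}[Interference after one round]
\label{lem.round}
In either the formal or the numerical setting, suppose $d(\Lambda+\|w\|_1)\leq N/100$ and $\tn{U}\leq1/10$.
Let $B$ be an $N\times N$ matrix whose entries are at most $\mu_F$ in modulus and whose row sums are at most $N\nu_F$ in modulus.
Then $\tn{\varphi_m-1}\leq2/7$ for every $m\in\mathcal{M}$, so that $r^\alpha(X,U)$ is defined, and
\begin{equation*}
\tn{B\,r^\alpha(X,U)}\leq C\big(\mu_F\Lambda+\nu_F\|w\|_1+3^{-d}N\big).
\end{equation*}
\end{lemma}

\begin{proof}
Fix $m$.
Since $|m|\leq2d$, the arrays $(E_{mn}-1)_n$ and $\zeta_m-1$ have norm at most $\ee^{|m|/(10d)}-1\leq|m|/(9d)$.
Also $|g_{ml}|\leq2|m|w_l$, and so (N3) gives
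\begin{equation*}
\tn{\varphi_m-\zeta_m}\leq\tfrac{11}{9}\cdot\tfrac{2|m|}{N}\big(\|w\|_1+\Lambda\big)\leq\tfrac{|m|}{40d}.
\end{equation*}
Hence $\tn{\varphi_m-1}\leq|m|/(7d)\leq2/7$, and both $\varphi_m$ and $\zeta_m$ are invertible.
By (N1), each of the four arrays
\begin{equation*}
V_m=\zeta_m,\qquad
\big(E_{mn}/\varphi_m\big)_n,\qquad
\big(E_{mj}\big)_j,\qquad
\big(E_{mj}E_{mn}/(\zeta_m\varphi_m)\big)_{j,n}
\end{equation*}
satisfies $\tn{V_m-1}\leq C|m|/d$.
For any of these choices, $\sum_m\gamma_m=0$ gives
\begin{equation*}
S_l[V_m]:=\sum_{m\in\mathcal{M}}\gamma_mg_{ml}V_m=\psi(\alpha_l)+\sum_{m\in\mathcal{M}}\gamma_mg_{ml}(V_m-1).
\end{equation*}
By Lemma~\ref{lem.filter}(i) and (ii), we can therefore write
\begin{equation}
\label{eq.S}
S_l[V_m]=w_lS'_l,
\qquad
\tn{(S'_l)_l}\leq2+\sum_{m\in\mathcal{M}}\frac{1}{m^2}\cdot2|m|\cdot\frac{C|m|}{d}\leq C.
\end{equation}

Next, substitute the identities
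\begin{equation*}
\frac{\rho_m}{\varphi_m}=\frac{1}{\zeta_m}-\frac{\eta_m}{\zeta_m\varphi_m}
\qquad\mbox{and}\qquad
\varphi_m=\zeta_m+(\rho_m-1)\zeta_m+\eta_m
\end{equation*}
into the definition of $r^\alpha$. This gives
\begin{equation}
\label{eq.decomposition}
r^\alpha_n=A_n+\frac{1}{N}\sum_lS_l[\zeta_m]+\sum_lX_{nl}\,S_l\Big[\frac{E_{mn}}{\varphi_m}\Big]
+\frac{1}{N}\sum_{j,l}X_{jl}\bigg(S_l[E_{mj}]-S_l\Big[\frac{E_{mj}E_{mn}}{\zeta_m\varphi_m}\Big]\bigg),
\end{equation}
where $A_n:=\sum_m\gamma_m(E_{mn}/\zeta_m+\zeta_m)-U_n/d$.
We apply $B$ to each of the four terms.

For the first term, put $\zeta(\omega):=\frac{1}{N}\sum_n\ee^{\ii\omega U_n/d}$.
On the disk $|\omega|\leq4d$, we have $\tn{\zeta(\omega)-1}\leq\ee^{2/5}-1<1/2$.
The array $f(\omega):=(\ee^{\ii\omega U_n/d}/\zeta(\omega)+\zeta(\omega))_n$ is therefore analytic near this disk and has norm at most $C$ on it.
Since $f'(0)=\ii U/d$, Lemma~\ref{lem.filter}(iii) gives $\tn{A}\leq C3^{-d}$, and then (N2) gives $\tn{BA}\leq C3^{-d}N$.

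The second term does not depend on $n$, and by \eqref{eq.S} it has norm at most $C\|w\|_1/N$.
The bound on the row sums of $B$ shows that it contributes at most $C\nu_F\|w\|_1$.
The image of the third term has entries $\sum_{n,l}X_{nl}B_{in}S_l[E_{mn}/\varphi_m]$, so it has norm at most $C\mu_F\Lambda$ by \eqref{eq.S} and (N3).
For the same reason the fourth term has norm at most $C\Lambda/N$, and by (N2) it contributes at most $C\mu_F\Lambda$.
\end{proof}

\subsection{From formal series to iterates}

Lemma~\ref{lem.round} bounds the formal expansion of every iterate.
If we truncated these expansions and compared them with the true iterates one round at a time, the truncation error could grow by a power of $N$ per round.
We avoid this by treating all rounds as one system of equations and also expanding the inverse of its linearization.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Define
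\begin{equation*}
w_l:=\min\{|a_l|/R_T,\,1\},
\qquad
\epsilon:=3\delta_k+\frac{\Delta_k(a)}{c_2\lambda}\leq3c_1+\frac{1}{c_2}.
\end{equation*}
The constants $C$ below do not depend on $c_1$ or $c_2$.
We take $c_1$ small and $c_2$ large, so that $\epsilon$, $1/c_2$ and $1/N$ are smaller than any numerical constant required below.
We have $\|w\|\leq\sqrt{k}+\|a-a_{[k]}\|/R_T$ and $\|w\|_1\leq k+\|a-a_{[k]}\|_1/R_T$.
Since $R_T=c_2d\lambda$ and $d\leq3\log N$, it follows that
\begin{equation}
\label{eq.epsilon}
d\mu_F\|w\|\sqrt{\log N}+d\nu_F\|w\|_1+\tfrac{1}{N}\leq\epsilon.
\end{equation}
Together with \eqref{eq.welch}, this gives $d\|w\|_1\leq d\sqrt{N}\|w\|\leq\epsilon N$.
We also note that $d\,3^{-d}N\leq C/N\leq C\epsilon$.

\emph{Step 1: The system of equations.}
Let $U^{t,1}$ and $U^{t,2}$ be the real and imaginary parts of $d(z^{(t)}-x)/R_t$.
In the same way, define $\alpha^{t,i}$ from $a/R_t$ and $\xi^{t,i}$ from $dF^*e/R_t$, for $i=1,2$.
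Put $B^{11}=B^{22}:=\mathrm{Re}\,H$ and $B^{21}=-B^{12}:=\mathrm{Im}\,H$. These four matrices meet the hypotheses of Lemma~\ref{lem.round}.
By \eqref{eq.proxy}, \eqref{eq.expand} and \eqref{eq.residual}, the iteration in Algorithm~\ref{alg} is the recursion
\begin{align*}
U^{0,i}&=\xi^{0,i}+d\sum_{j=1}^2B^{ij}\Big(X\alpha^{0,j}+\tfrac{1}{N}\sum_l\alpha^{0,j}_l\,\mathbf{1}\Big),\\
U^{t+1,i}&=\xi^{t+1,i}+2d\sum_{j=1}^2B^{ij}\,r^{\alpha^{t,j}}(X,U^{t,j}),\qquad0\leq t<T,
\end{align*}
with $X=X^\pi$.
We abbreviate this as $U=\Phi(X,U)$, a system in $Q:=2N(T+1)\leq4N^2$ unknowns.
From now on, the unknowns may be complex numbers or formal series, and $\tn{U}$ means $\max_{t,i}\tn{U^{t,i}}$.
Let $J(X,U)$ be the $Q\times Q$ Jacobian of $\Phi$ with respect to $U$.

We have $\|\xi\|_\infty\leq1/c_2$.
Since $R_0\geq\max\{R_T,\|a\|_\infty\}$, we also have $|\alpha^{0,j}_l|\leq w_l$.
Apply (N3) and the bound on row sums to the equations for $U^{0,i}$, and Lemma~\ref{lem.round} to the others.
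In either setting, provided $d(\Lambda+\|w\|_1)\leq N/100$, we obtain
\begin{equation}
\label{eq.Phi}
\tn{\Phi(X,U)-\xi}\leq C(d\mu_F\Lambda+\epsilon)\qquad\mbox{whenever }\tn{U}\leq\tfrac{1}{10}.
\end{equation}

In the numerical setting, the proviso holds because $\Lambda=4\|w\|_1$.
Thus, for every $\pi$, the function $\Phi(sX^\pi,U)$ is analytic and bounded by $CN$ for $|s|\leq2$ and $\|U\|_\infty\leq1/10$.
Cauchy's estimates then give, for $|s|\leq2$, $\|U\|_\infty\leq1/20$ and $\|h\|_\infty\leq1/40$,
\begin{equation}
\label{eq.cauchy}
\begin{split}
\|J(sX^\pi,U)h\|_\infty&\leq CN\|h\|_\infty,\\
\|\Phi(sX^\pi,U+h)-\Phi(sX^\pi,U)-J(sX^\pi,U)h\|_\infty&\leq CN\|h\|_\infty^2.
\end{split}
\end{equation}

\emph{Step 2: The formal solution.}
In the formal setting, choose
\begin{equation*}
D:=\lceil15\log N\rceil,
\qquad
\Lambda:=\frac{650\sqrt{D}\,\epsilon}{d\mu_F\sqrt{\log N}}.
\end{equation*}
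Then $2^{-D}\leq N^{-10}$, and \eqref{eq.epsilon} gives $\Lambda\geq650\sqrt{D}\,\|w\|$.
Moreover, $d\mu_F\Lambda\leq C\epsilon$, and so $d\Lambda\leq C\epsilon\sqrt{N}$ by \eqref{eq.welch}.
Hence \eqref{eq.Phi} holds with right-hand side $C\epsilon$.
Induction on $t$ now produces a formal solution $U^\star=\Phi(X,U^\star)$ with
\begin{equation*}
\tn{U^\star-\xi}\leq C\epsilon,
\qquad
\tn{U^\star}\leq C\epsilon+\tfrac{1}{c_2}\leq\tfrac{1}{20}.
\end{equation*}
The constant does not grow with $t$, because \eqref{eq.Phi} is uniform over $\tn{U}\leq1/10$.

If $\tn{V}\leq1$, then $\omega\mapsto\Phi(X,U^\star+\omega V)-\xi$ is analytic with norm at most $C\epsilon$ for $|\omega|\leq1/20$.
Cauchy's estimate gives $\tn{J(X,U^\star)V}\leq C\epsilon\leq1/2$.
The Neumann series therefore yields a $Q\times Q$ matrix $G$ of formal series, each of norm at most $2$, such that
\begin{equation*}
\big(\mathrm{I}_Q-J(X,U^\star)\big)G=\mathrm{I}_Q.
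\end{equation*}
Neither $U^\star$ nor $G$ depends on $\pi$.

\emph{Step 3: Truncation.}
Let $\tilde{U}(s)$ and $\tilde{G}(s)$ be obtained from $U^\star$ and $G$ by discarding all terms of degree above $D$ and substituting $X=sX^\pi$.
Apply Lemma~\ref{lem.tail} to each entry of $U^\star-\xi$ and of $G$.
Outside an event of probability at most $(Q+Q^2)D4^{-D}\leq N^{-10}$, we have
\begin{equation}
\label{eq.good}
\|\tilde{U}(s)-\xi\|_\infty\leq C\epsilon,
\qquad
\|\tilde{U}(s)\|_\infty\leq\tfrac{1}{20},
\qquad
\max_{i,j}|\tilde{G}_{ij}(s)|\leq2
\qquad\mbox{for all }|s|\leq2.
\end{equation}
Fix a permutation for which \eqref{eq.good} holds, and consider the defects
\begin{equation*}
\Theta_1(s):=\Phi(sX^\pi,\tilde{U}(s))-\tilde{U}(s),
\qquad
\Theta_2(s):=\mathrm{I}_Q-\big(\mathrm{I}_Q-J(sX^\pi,\tilde{U}(s))\big)\tilde{G}(s).
\end{equation*}
By Step~1, both are analytic for $|s|\leq2$. There $\|\Theta_1(s)\|_\infty\leq CN$, and $\Theta_2(s)$ has norm at most $CNQ$ as an operator on $\ell^\infty$.

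The functions $\Phi$ and $J$ are built from sums, products, exponentials, and reciprocals of series with nonzero constant term.
These operations commute with the substitution $X=sX^\pi$ and respect congruence modulo $s^{D+1}$.
The two formal identities of Step~2 thus imply that $\Theta_1$ and $\Theta_2$ vanish to order at least $D+1$ at $s=0$.
By the Schwarz lemma, their bounds improve by a factor $2^{-D}$ at $s=1$:
\begin{equation}
\label{eq.defects}
\|\Theta_1(1)\|_\infty\leq CN^{-9},
\qquad
\|\Theta_2(1)h\|_\infty\leq CN^{-7}\|h\|_\infty\quad\mbox{for all }h\in\mathbb{C}^Q.
\end{equation}

\emph{Step 4: The exact solution.}
Write $\tilde{U}:=\tilde{U}(1)$ and $\tilde{G}:=\tilde{G}(1)$.
On the polydisk $\{h\in\mathbb{C}^Q:\|h\|_\infty\leq N^{-6}\}$, define
\begin{equation*}
\Gamma(h):=h+\Phi(X^\pi,\tilde{U}+\tilde{G}h)-(\tilde{U}+\tilde{G}h).
\end{equation*}
Here $\|\tilde{G}h\|_\infty\leq2QN^{-6}\leq8N^{-4}$.
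By \eqref{eq.cauchy}, $\Gamma(h)$ differs from $\Theta_1(1)+\Theta_2(1)h$ by at most $CN^{-7}$ in each entry.
Then \eqref{eq.defects} gives $\|\Gamma(h)\|_\infty\leq CN^{-7}\leq N^{-6}$.
By Brouwer's theorem, $\Gamma$ has a fixed point $h$.
The vector $U:=\tilde{U}+\tilde{G}h$ satisfies $U=\Phi(X^\pi,U)$, all denominators in $\Phi$ are nonzero at $U$, and $\|U-\xi\|_\infty\leq C\epsilon$.
Since the system is a recursion, induction on $t$ shows that $U$ is real, that Algorithm~\ref{alg} never divides by zero, and that $U$ is its sequence of scaled errors.
Taking $t=T$ gives
\begin{equation*}
\|z-x-F^*e\|_\infty\leq C\epsilon R_T/d=C\big(3c_2\delta_k\lambda+\Delta_k(a)\big),
\end{equation*}
which is \eqref{eq.main 1} for a suitable $c_3\geq1$.

Finally, \eqref{eq.main 1} implies $\|z-x\|_\infty\leq3c_3\lambda$.
If $n\in\hat{\mathcal{K}}$, then $|x_n|>3c_3\lambda\geq|\hat{x}_n-x_n|$.
If $n\notin\hat{\mathcal{K}}$, then $|\hat{x}_n-x_n|=|x_n|\leq9c_3\lambda$.
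This proves \eqref{eq.main 2}.
\end{proof}

\section{Fundamental limits without average coherence}

Theorem~\ref{thm.main} does not use the spectral norm, and one may ask whether a small spectral norm could replace small average coherence.
It cannot.
Let $F$ be the $M\times2M$ frame consisting of the identity matrix followed by the unitary discrete Fourier transform matrix.
This frame is tight and has $\mu_F=M^{-1/2}$. However,
\begin{equation}
\label{eq.alias}
F\mathbf{1}=\sqrt{M}\,F\mathbf{1}_\mathcal{J},\qquad\mathcal{J}:=\{1,M+1\},
\end{equation}
from which $\nu_F=\sqrt{M}/(N-1)$.
We combine \eqref{eq.alias} with the standard second moment method for testing a mixture, used for related lower bounds in \cite{CG17}.

\begin{theorem}[Necessity of average coherence]
\label{thm.lower}
Take the above frame, white complex Gaussian noise of variance $\sigma^2>0$, and an even $K$ with $8\sqrt{M}\leq K\leq M/2$.
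For every estimator $\hat{x}=\hat{x}(y)$, there is a $K$-sparse vector whose uniformly random permutation $x$ satisfies
\begin{equation*}
\Pr\bigg(\|\hat{x}-x\|_\infty\geq\frac{\sigma K^{3/4}}{30\sqrt{M}}\bigg)\geq\Big(\frac{K}{4N}\Big)^2.
\end{equation*}
\end{theorem}

\begin{proof}
Put $L:=K/2$, $\alpha:=\sigma L^{-1/4}/2$ and $\beta:=\alpha L/(N-L)$.
Then $\beta\sqrt{M}\geq\alpha L/(2\sqrt{M})\geq2\alpha$.
Let $x$ be a random permutation of a vector with $L$ entries equal to $\beta(1+\sqrt{M})$, another $L$ entries equal to $\alpha$, and zeros elsewhere.
Let $x'$ be a random permutation of a vector with $L+2$ entries equal to $\beta\sqrt{M}$ and zeros elsewhere.

Condition $x$ on the event that the set $\mathcal{B}$ of positions of its $L$ largest entries avoids $\mathcal{J}$.
Condition $x'$ on the event that its support contains $\mathcal{J}$, and call the rest of that support $\mathcal{B}$.
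Each event has probability at least $(L/N)^2$.
In both cases $\mathcal{B}$ is uniform over the $L$-subsets disjoint from $\mathcal{J}$, so we may fix a common $\mathcal{B}$.
The entries of $x$ equal to $\alpha$ then occupy a uniform $L$-subset $\mathcal{S}$ of $\mathcal{B}^{\mathrm{c}}$.
The vector $v:=\alpha\mathbf{1}_\mathcal{S}-\beta\mathbf{1}_{\mathcal{B}^{\mathrm{c}}}$ has mean zero and $\|v\|^2\leq\alpha^2L$.
Since $x=\beta\sqrt{M}\,\mathbf{1}_\mathcal{B}+\beta\mathbf{1}+v$, the identity \eqref{eq.alias} gives $Fx=Fx'+Fv$.

The $\chi^2$ divergence of the law of $Fv+e$ from that of $e$ satisfies
\begin{equation*}
1+\chi^2=\mathbb{E}\,\ee^{\langle v,h\rangle},\qquad h:=2\sigma^{-2}\,\mathrm{Re}(F^*Fv'),
\end{equation*}
where $v'$ is an independent copy of $v$. Note that $\|h\|\leq4\alpha\sqrt{L}/\sigma^2$.
The entries of $\mathbf{1}_\mathcal{S}$ are negatively associated \cite{JP83}.
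So if the entries of a fixed real vector $g$ all have the same sign, then
$\mathbb{E}\,\ee^{\langle v,g\rangle}\leq\prod_n\mathbb{E}\,\ee^{v_ng_n}\leq\ee^{\alpha^2\|g\|^2/8}$, where the last step is Hoeffding's lemma.
Condition on $v'$, split $h$ into its positive and negative parts, and apply the Cauchy--Schwarz inequality to get
\begin{equation*}
1+\chi^2\leq\mathbb{E}\,\ee^{\alpha^2\|h\|^2/4}\leq\ee^{4\alpha^4L/\sigma^4}=\ee^{1/4}.
\end{equation*}
The two conditional laws of $y$ are therefore within total variation distance $\frac{1}{2}\sqrt{\chi^2}<\frac{1}{2}$, and this remains true after averaging over $\mathcal{B}$.

On the other hand, $0\leq x_1\leq\beta\sqrt{M}/2$ while $x'_1=\beta\sqrt{M}$.
An estimate of the first entry with error below $\beta\sqrt{M}/4$ distinguishes the two cases.
In one of them, the error is thus at least $\beta\sqrt{M}/4\geq\sigma K^{3/4}/(30\sqrt{M})$ with conditional probability at least $1/4$.
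Removing the conditioning gives the result.
\end{proof}

For $K=\Theta(M/\log^3M)$, every estimator for this frame makes an entrywise error of $\sigma M^{1/4-o(1)}$ with probability $\Omega(\log^{-6}M)$ on some signal.
For a frame with the same worst-case coherence that satisfies (SCP-2), Corollary~\ref{cor.gaussian} gives error $O(\sigma\sqrt{\log N})$ on the same signals, with failure probability at most $2/N$.

\begin{example}
The same frame shows that the $\ell^1$ term in $\Delta_k$ is needed.
Take $e=0$ and $k=2$. Let $a=\mathbf{1}$, and let $a'$ have two nonzero entries, both equal to $\sqrt{M}$.
With probability above $N^{-2}$, a random permutation of $a'$ is supported on $\mathcal{J}$, and then by \eqref{eq.alias} it has the same measurements as $a$.
No estimator can therefore guarantee entrywise error below $(\sqrt{M}-1)/2$ for both vectors with failure probability $N^{-10}$.
Here $\Delta_2(a')=0$, and the first term of $\Delta_2(a)$ is at most $\sqrt{2\log N}$.
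The second term is $\nu_F(N-2)\approx\sqrt{M}$, which matches the unavoidable error up to a constant.
\end{example}

\end{document}
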